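# Limits of inverse optimization for the recovery of uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Kaw showed that the widths of an interval uncertainty set can be imputed from an observed solution, under arbitrary convex side constraints, by solving one convex problem per constraint. We show that this result does not extend, even approximately, to other standard uncertainty sets. We measure a solution by how much of the duality gap it closes, and we allow as side constraints any polytope over which linear optimization takes polynomial time. For ellipsoidal uncertainty in $n$ variables, $n+1$ convex problems per constraint attain the factor $n^{1/4}$, and attaining $n^{1/4-\varepsilon}$ is NP-hard. We also find the optimal exponent for $\ell_r$ balls with integer $r\ge2$, and for cardinality constrained uncertainty with budget $n^\gamma$, $3/4\le\gamma<1$. More generally, every permutation- and sign-invariant shape that stays polynomially far from the convex hull of a box and a cross-polytope is polynomially hard to approximate. The hard side constraints are specified by an optimization algorithm based on list decoding, rather than by a list of inequalities.

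*Keywords:* inverse optimization, robust optimization, hardness of approximation, list decoding

## 1. Introduction

Inverse optimization (IO) fits the parameters of an optimization model to an observed decision. When the unknown parameters lie in the constraints, the fitting problem is usually nonconvex. Chan and Kaw (2020) nevertheless solved several such problems exactly. In particular, their Theorem 3 recovers the interval widths of a robust linear program with $m$ constraints by solving $m$ convex problems, whatever convex set $\Omega$ restricts the widths. For cardinality constrained uncertainty they recover the budgets and hold the widths fixed. They leave nonlinear forward problems open.

Later work on constraint recovery has developed further models and algorithms (Ghobadi and Mahmoudzadeh, 2021; Ren et al., 2025); see Chan et al. (2021) for a survey. Here we ask for which shapes of uncertainty set the widths can be recovered efficiently. We work with *tractable* side constraints, meaning polytopes over which linear optimization takes polynomial time. On these, the method of Chan and Kaw runs in polynomial time, so any hardness is due to the change of shape.

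Recovering widths amounts to maximizing a norm over $\Omega$, and three lines of work bear on this problem. First, for explicit polytopes, norm maximization is NP-hard (Bodlaender et al., 1990), and Brieden (2002) gives evidence against any constant factor. Bhattiprolu (2026) proves inapproximability for the related problem of $\ell_1$-to-$\ell_2$ subspace distortion. With explicit nonnegative inequalities, the cardinality constrained case is the adversary's problem in two-stage robust covering, where the known upper and lower bounds are nearly logarithmic (Feige et al., 2007; El Housni and Goyal, 2021; see also Fairbrother et al., 2026).

Second, polynomial lower bounds are known when the convex set is a black box (Bárány and Füredi, 1987; Brieden et al., 2001). These do not constrain an algorithm that can read a description of the set.

Third, Ben-Tal et al. (2020) obtain the factors $O(n^{1/4})$, $O(n^{(r-1)/r^2})$ and $O(\min\{\Gamma,n/\Gamma\})$ for two-stage problems with Euclidean, $\ell_r$ and budget-$\Gamma$ uncertainty, respectively. They do so by dominating the uncertainty set with a simplex. Our upper bound transfers their idea to IO.

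Our contribution is the lower bounds. They hold against all polynomial-time algorithms, which are given the full description of $\Omega$. To our knowledge, they are the first NP-hardness results for these norm maximization problems that match the polynomial upper bounds.

The idea of replacing a black box by a list-decodable encoding of satisfying assignments is due to Dobzinski and Vondrák (2012), who used it for submodular maximization; see also Kumar and Sivakumar (1999). We use it to build a polytope that admits exact linear optimization. The exponents are sharp because the decoding threshold of the codes of Parvaresh and Vardy (2005) scales like an $\ell_r$ norm.

### 1.1. Motivating applications

Chan and Kaw motivate the recovery of uncertainty sets by radiation therapy, where one wants to learn from past robust treatment plans. An analyst in this position must choose a shape for the uncertainty set before fitting its widths. Ellipsoids (Ben-Tal and Nemirovski, 1999) and cardinality constrained sets (Bertsimas and Sim, 2004) are natural choices, because they are less conservative than intervals and keep the forward problem tractable. Our results show that the inverse problem then has no general-purpose method of the kind available for intervals. Any good guarantee must use more about $\Omega$ than the ability to optimize over it.

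### 1.2. Organization of paper and overview of main results

Section 2 introduces the model, constructs the hard side constraints, and treats general symmetric shapes. Sections 3 and 4 give sharper bounds for ellipsoidal and cardinality constrained uncertainty. Two auxiliary proofs are in Appendix A. Table 1 lists the results, where $\kappa$ is the shape parameter defined in (3).

**Table 1.** Approximation factors under tractable side constraints. Lower bounds assume $\mathrm P\ne\mathrm{NP}$, or $\mathrm{NP}\not\subseteq\mathrm{BPP}$ where marked †. Budgets are $\Gamma=\lceil n^\gamma\rceil$.

| Shape | Attained | Ruled out |
|---|---|---|
| Interval (Chan and Kaw) | $1$ | |
| Symmetric, $\kappa\ge n^\eta$ for all large $n$ | $\kappa$ | $n^{\eta^2/9}$ |
| Ellipsoid | $n^{1/4}$ | $n^{1/4-\varepsilon}$ |
| $\ell_r$ ball, integer $r\ge2$ | $n^{(r-1)/r^2}$ | $n^{(r-1)/r^2-\varepsilon}$ |
| Budget, $3/4\le\gamma<1$ | $n^{1-\gamma}$ | $n^{1-\gamma-\varepsilon}$ |
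| Budget, $2/3\le\gamma<3/4$ | $n^{1-\gamma}$ | $n^{1-\gamma-\varepsilon}$ † |
| Budget, $1/2<\gamma<2/3$ | $n^{1-\gamma}$ | $n^{\gamma/2-\varepsilon}$ † |
| Budget, $0<\gamma\le1/2$ | $\Gamma$ | $\Gamma^{1-1/\lfloor1/\gamma\rfloor}n^{-\varepsilon}$ |

### 1.3. Notation

We write $\mathbf e$ for the all-ones vector, $\mathbf e_j$ for a unit vector, $\mathbf 1_S$ for the indicator vector of $S$, and $\circ$ for the entrywise product. For a vector $\beta$, let $\beta(T)=\sum_{j\in T}\beta_j$. The *$w$-fold repetition* of a vector repeats each entry $w$ times and appends zeros to reach dimension $n$. The field with $q$ elements is $\mathbb F_q$. The exponents $\eta,\gamma,\varepsilon$ are fixed positive rationals, with $\varepsilon$ small enough that each stated factor grows with $n$.

## 2. Robust linear optimization with symmetric uncertainty

A *shape* is a compact convex set $Z\subset\mathbb R^n$ that is invariant under permutations and sign changes of coordinates, scaled so that $\max_{z\in Z}z_1=1$. Its *protection function* $\phi(v)=\max_{z\in Z}z^\top v$ is a norm with the same invariances, and it is monotone on $\mathbb R^n_+$.

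Row $i$ of the constraint matrix ranges over $\{a_i-\alpha_i\circ z:z\in Z\}$, where $\alpha_i\ge0$ is a vector of widths. The forward problem is

$$\min_x\ c^\top x\quad\text{subject to}\quad a_i^\top x-\phi(\alpha_i\circ x)\ge b_i,\qquad i=1,\dots,m. \tag{1}$$

Interval uncertainty is the case $Z=[-1,1]^n$.

Let $\phi_k=\phi(\mathbf 1_S)$ for $|S|=k$. Then $\phi_1=1$ and $\phi_k$ is nondecreasing. Averaging over the subsets of $S$ of a given size shows that $\phi_k/k$ is nonincreasing.

### 2.1. Inverse optimization model

We are given the nominal data $(a_i,b_i)$, an observation $\hat x$, and side constraints $\alpha\in\Omega$. Let $s_i=a_i^\top\hat x-b_i$ be the nominal surpluses, and let

$$F=\{\alpha\in\Omega:\ \alpha\ge0,\ \ \phi(\alpha_i\circ\hat x)\le s_i\text{ for all }i\}.$$

**Assumption 1.** $\Omega$ is compact and convex, and $F\neq\varnothing$.

The model that minimizes the duality gap is

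$$\begin{aligned}\text{RLO-}Z\text{-DG:}\qquad\min_{\alpha,c,\pi,z}\quad&c^\top\hat x-b^\top\pi\\ \text{subject to}\quad&\alpha\in F,\qquad \mathbf e^\top\pi=1,\qquad\pi\ge0,\\ &c=\sum_i\pi_i(a_i-\alpha_i\circ z_i),\qquad z_i\in Z\ \text{ for all }i.\end{aligned}$$

For the box, this is the model RLO-IU-DG of Chan and Kaw. Eliminating $c$ turns the objective into $\sum_i\pi_i\big(s_i-z_i^\top(\alpha_i\circ\hat x)\big)$. For fixed $\alpha$, its minimum is therefore

$$\Delta(\alpha)=\min_i\{s_i-\phi(\alpha_i\circ\hat x)\}. \tag{2}$$

Let $\Delta^*=\min_F\Delta$. We call $\alpha\in F$ *$\rho$-approximate* if $\Delta(\alpha)\le\Delta(\alpha'/\rho)$ for all $\alpha'\in F$. Such widths explain the observation as well as any admissible uncertainty set shrunk by the factor $\rho$. If all $s_i$ equal $s$, the condition reads

$$s-\Delta(\alpha)\ge(s-\Delta^*)/\rho,$$

so $\alpha$ closes at least a $1/\rho$ share of the gap that can be closed.

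Define

$$\theta=\frac{\phi_n}{n},\qquad\bar\phi(v)=\max\{\|v\|_\infty,\ \theta\|v\|_1\},\qquad\kappa=\max_{v\ne0}\frac{\phi(v)}{\bar\phi(v)}. \tag{3}$$

Monotonicity and averaging give $\bar\phi\le\phi$. Geometrically, $\bar\phi$ is the protection function of $\bar Z$, the convex hull of the largest cube $[-\theta,\theta]^n$ in $Z$ and the unit cross-polytope. The number $\kappa$ is the least factor with $Z\subseteq\kappa\bar Z$. Since $\phi(v)\le\min\{\|v\|_1,\phi_n\|v\|_\infty\}$, we have

$$\kappa\le\min\{1/\theta,\ n\theta\}\le\sqrt n. \tag{4}$$

**Theorem 1.** *For each row $i$, maximize over $F$ each of the $n+1$ linear functions $\alpha_{ij}|\hat x_j|$, $j=1,\dots,n$, and $\sum_j\alpha_{ij}|\hat x_j|$. Under Assumption 1, the maximizer with the smallest value of $\Delta$ is $\kappa$-approximate.*

**Proof.** Fix $\alpha'\in F$, and let $i$ attain the minimum in $\Delta(\alpha'/\kappa)$. One of the solutions computed for row $i$, say $\alpha$, maximizes $\bar\phi(\alpha_i\circ\hat x)$ over $F$. Hence

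$$\phi(\alpha_i\circ\hat x)\ge\bar\phi(\alpha_i\circ\hat x)\ge\bar\phi(\alpha'_i\circ\hat x)\ge\phi(\alpha'_i\circ\hat x)/\kappa,$$

and (2) gives the result. ∎

### 2.2. Tractable side constraints

Consider a family of rational polytopes, each specified by a string at least as long as its dimension. The family is *tractable* if the vertices have polynomial encoding length and a single polynomial-time algorithm, given the string and a rational $v$, returns a maximizer of $v^\top\alpha$.

For such polytopes, linear optimization and separation are polynomial-time equivalent (Grötschel et al., 1988, Lemma 6.2.4 and Theorem 6.4.9). Membership can therefore be tested in polynomial time, and tractability survives the addition of explicit inequalities. It also survives rational linear maps, since an objective can be pulled back. In particular, the method of Chan and Kaw solves the interval case in polynomial time on every tractable family.

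All our hard instances have the form

$$m=1,\qquad\hat x=\mathbf e,\qquad a_1=\tfrac{s+1}{n}\mathbf e,\qquad b_1=1,\qquad\Omega\subseteq\{\alpha\ge0:\phi(\alpha)\le s\}. \tag{5}$$

Here $F=\Omega$ and $\Delta(\alpha)=s-\phi(\alpha)$. Thus the method of Theorem 1 also runs in polynomial time on these instances. Every feasible cost vector satisfies $c^\top\hat x\ge1$, so none is zero.

We now construct $\Omega$. Fix an integer $r\ge2$. Let $\psi$ be a 3-CNF formula with $N$ variables, and let $q\ge N$ be a power of two. Let $E\in\mathbb F_q[Y]$ be irreducible of degree $N$; in characteristic two, it can be found in deterministic polynomial time (Shoup, 1990). For $f\in\mathbb F_q[Y]$ of degree less than $N$, put $f_j=f^{q^j}\bmod E$ and

$$S_f=\{(y,f_0(y),\dots,f_{r-2}(y)):y\in\mathbb F_q\}\subset\mathbb F_q^r.$$

Each $S_f$ has $q$ elements. For $r=2$ it is the graph of $f$.

The next lemma is the decoder of Sudan (1997) and Parvaresh and Vardy (2005), with an analysis following Guruswami et al. (2009). Appendix A proves it in the form we need.

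**Lemma 1.** *Given $T\subseteq\mathbb F_q^r$, all $f$ of degree less than $N$ with $|S_f\cap T|>rN|T|^{1/r}$ can be listed in deterministic time polynomial in $q^r$.*

Define a nonincreasing vector $d\in\mathbb Q^{q^r}$ by $d_k=rN/\lfloor k^{1-1/r}\rfloor$, and let $D(k)=d_1+\dots+d_k$. Then

$$rNk^{1/r-1}\le d_k\le2rNk^{1/r-1},\qquad rNk^{1/r}\le D(k)\le2r^2Nk^{1/r}. \tag{6}$$

Index coordinates by $\mathbb F_q^r$. Let $P$ be the convex hull of all vectors obtained by permuting the entries of $d$ and replacing any number of them by zero. With $p=r/(r-1)$, we have $d_k^p\le(2rN)^p/k$. Hence every $\beta\in P$ and every set $T$ satisfy

$$\beta(T)\le2r^2N|T|^{1/r},\qquad\|\beta\|_p\le2rN(1+\ln q^r). \tag{7}$$

Say that $f$ *satisfies* $\psi$ if its $N$ coefficients lie in $\{0,1\}$ and form a satisfying assignment. Define

$$\Omega_\psi=\operatorname{conv}\big(P\cup\{\mathbf 1_{S_f}:f\text{ satisfies }\psi\}\big).$$

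**Proposition 1.** *The polytopes $\Omega_\psi$, specified by $\psi$, $E$ and $q^r$ in unary, form a tractable family.*

**Proof.** The vertices have polynomial encoding length by construction. Given an objective $v$, let $v_{(1)}\ge\dots\ge v_{(q^r)}$ be the sorted entries of its positive part, and put $v_{(q^r+1)}=0$. Let $T_k$ consist of the first $k$ coordinates in this order.

A maximizer over $P$ places $d_k$ on the $k$-th coordinate when $v_{(k)}>0$, and zero elsewhere. Summation by parts gives

$$\max_{\beta\in P}v^\top\beta=\sum_k(v_{(k)}-v_{(k+1)})D(k),\qquad v^\top\mathbf 1_{S_f}\le\sum_k(v_{(k)}-v_{(k+1)})|S_f\cap T_k|.$$

If $\mathbf 1_{S_f}$ is better than every point of $P$, it follows that for some $k$,

$$|S_f\cap T_k|>D(k)\ge rN|T_k|^{1/r}.$$

We therefore apply Lemma 1 to each $T_k$, keep the listed polynomials that satisfy $\psi$, and compare their vectors with the maximizer over $P$. The best of these points is optimal. ∎

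The algorithm never has to decide whether $\psi$ is satisfiable. A linear objective can favor an encoded assignment over all of $P$ only if the objective already contains enough information to decode it.

### 2.3. A lower bound for general shapes

A large value of $\kappa$ forces a scale below which $\phi_k$ grows substantially and above which it grows sublinearly. The proof is in Appendix A.

**Lemma 2.** *Let $h\ge2$ be an integer, let $M=\lfloor\log_hn\rfloor\ge4$, and let $1\le G\le\sqrt h$. If $\kappa>2h^2G^M$, then some $k=h^t$ with $2\le t\le M-2$ satisfies*

$$\phi_{k/h}\le\phi_k/G,\qquad\phi_{kh}\le h\phi_k/G. \tag{8}$$

**Theorem 2.** *Let $Z_n\subset\mathbb R^n$ be shapes with $\kappa\ge n^\eta$ for all sufficiently large $n$. Unless $\mathrm P=\mathrm{NP}$, there is a tractable family of instances (5) on which no polynomial-time algorithm always returns an $n^{\eta^2/9}$-approximate solution.*

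**Remark 1.** Suppose that $\log\kappa/\log n$ converges. If the limit is zero, then $m(n+1)$ convex problems give the factor $n^{o(1)}$. Otherwise a polynomial loss is unavoidable unless $\mathrm P=\mathrm{NP}$. Among such sequences, and up to subpolynomial factors, the recoverable shapes are thus exactly the convex hulls of a cube and a cross-polytope.

**Proof.** Given $\psi$, let $n=N^C$ for a large constant $C$. Here and in later reductions, we make $N$ sufficiently large by adding unused variables.

Let $h$ be the largest power of two not exceeding $n^{\eta/4}/2$, and let $G=h^{\eta/2}$. By (4), $\eta\le1/2$. Hence $M\ge8$ and $n^{\eta^2/8}/2\le G\le\sqrt h$. Moreover $2h^2G^M\le n^\eta/2<\kappa$, so Lemma 2 provides $k=h^t$ satisfying (8).

Take $r=2$, $q=h^2$ and $w=h^{t-2}$. Then $wq=k$ and $wq^2\le n$. Let $\Omega$ and $P'$ be the images of $\Omega_\psi$ and $P$ under $w$-fold repetition. Take $s=2Nn$, which bounds $\|\alpha\|_1$, and hence $\phi(\alpha)$, on $\Omega$.

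We claim that

$$\phi_{wj}/\sqrt j\le\phi_k/G\qquad\text{for }1\le j\le h^4. \tag{9}$$

There are four ranges.

- If $j\le h$, then $\phi_{wj}\le\phi_{k/h}\le\phi_k/G$.
- If $h\le j\le h^2$, then $\phi_{wj}/\sqrt j\le\phi_k/\sqrt h$.
- If $h^2\le j\le h^3$, then $\phi_{wj}\le(j/h^2)\phi_k$, so again $\phi_{wj}/\sqrt j\le\phi_k/\sqrt h$.
- If $h^3\le j\le h^4$, then $\phi_{wj}\le(j/h^3)\phi_{kh}\le(j/h^2)\phi_k/G$, and $\sqrt j\le h^2$.

By (6), $d\le6N\sum_jj^{-1/2}\mathbf 1_{\{1,\dots,j\}}$ entrywise, where $j$ runs over the powers of two from $1$ to $h^4$. Together with (9), this gives, for $C$ and $N$ large,

$$\max_{\alpha\in P'}\phi(\alpha)\le6N(1+\log_2n)\frac{\phi_k}{G}<\frac{\phi_k}{n^{\eta^2/9}}.$$

If $\psi$ is satisfiable, then $\Omega$ contains a 0–1 vector with $k$ ones. Every $n^{\eta^2/9}$-approximate solution then lies outside $P'$. If $\psi$ is unsatisfiable, then $\Omega=P'$ for every choice of $t$.

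We can therefore decide satisfiability by running the supposed algorithm for each $t\in\{2,\dots,M-2\}$ and testing whether any output lies outside the corresponding $P'$. This procedure never evaluates $\phi$, so it needs no computability assumption on $Z_n$. ∎

### 2.4. Numerical example

**Example 1.** Let $n=16$, let $Z$ be the Euclidean ball, and let $s=2$. For a set $S$ of size four, take

$$\Omega=\operatorname{conv}\{0,\ \mathbf e_1,\dots,\mathbf e_{16},\ \mathbf e/4,\ 0.99\cdot\mathbf 1_S\}.$$

The problems in Theorem 1 return the vectors $\mathbf e_j$ and $\mathbf e/4$, each of which leaves a gap of $1$. The last point leaves a gap of $0.02$, so the ratio is $1.98$, close to $\kappa=2$. The best widths are missed because they are neither concentrated on one coefficient nor spread over all of them.

## 3. Robust linear optimization with ellipsoidal uncertainty

Let $Z$ be the unit $\ell_r$ ball, so that $\phi=\|\cdot\|_p$ with $p=r/(r-1)$. For $r=2$, the uncertainty sets are axis-parallel ellipsoids and (1) is a second-order cone program. We have $\theta=n^{-1/r}$ and $\|v\|_p\le\|v\|_\infty^{1/r}\|v\|_1^{1/p}$. Therefore

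$$\kappa\le n^{(r-1)/r^2}. \tag{10}$$

The remaining lower bounds take a stronger form than Theorem 2. We call RLO-$Z$-DG *$\rho$-hard* if, on some tractable family of instances (5), it is NP-hard to distinguish

$$\Delta^*=0\qquad\text{from}\qquad\Delta^*\ge\Big(1-\frac1{2\rho}\Big)s.$$

A $\rho$-approximate solution has $\phi(\alpha)\ge s/\rho$ in the first case and $\phi(\alpha)\le s/(2\rho)$ in the second. Computing one is then NP-hard as well.

**Theorem 3.** *For every fixed integer $r\ge2$ and $\varepsilon>0$, RLO-$Z$-DG for the unit $\ell_r$ ball is $n^{(r-1)/r^2-\varepsilon}$-hard. In particular, it is $n^{1/4-\varepsilon}$-hard for ellipsoidal uncertainty.*

**Remark 2.** By Theorem 1 and (10), these exponents are optimal.

**Proof.** Given $\psi$, let $q$ be the least power of $2^r$ that is at least $N^{\lceil1/\varepsilon\rceil}$. Take $n=q^r$, $\Omega=\Omega_\psi$, and the integer

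$$s=q^{1/p}=n^{(r-1)/r^2}.$$

Since $N\le n^{\varepsilon/2}$, inequality (7) shows that for large $N$ every $\beta\in P$ satisfies

$$\|\beta\|_p\le2rN(1+\ln n)\le n^\varepsilon/2\le s.$$

Every $\mathbf 1_{S_f}$ has norm exactly $s$. Thus (5) holds, and the family is tractable by Proposition 1. If $\psi$ is satisfiable, then $\Delta^*=0$. Otherwise $\Omega=P$ and $\Delta^*\ge s-n^\varepsilon/2$, as required. ∎

So it is NP-hard to tell whether an admissible ellipsoid makes the observation exactly optimal, or whether every admissible ellipsoid leaves almost the whole nominal gap. The same instances are solved exactly in polynomial time if the ellipsoid is replaced by a box.

## 4. Robust linear optimization with cardinality constrained uncertainty

Let $Z=\{z:\|z\|_\infty\le1,\ \|z\|_1\le\Gamma\}$ for a known integer budget $\Gamma$. Then $\phi(v)$ is the sum of the $\Gamma$ largest values of $|v_j|$. Since $\theta=\Gamma/n$, Theorem 1 and (4) give the factor $\min\{\Gamma,n/\Gamma\}$.

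### 4.1. Lower bounds

**Theorem 4.** *Fix $0<\gamma<1$ and $\varepsilon>0$, and let $\Gamma=\lceil n^\gamma\rceil$. Then RLO-$Z$-DG is*

*(a) $\Gamma^{1-1/r}n^{-\varepsilon}$-hard, if $\gamma\le1/2$ and $r=\lfloor1/\gamma\rfloor$;*

*(b) $\min\{\Gamma^{1/3},n/\Gamma\}\,n^{-\varepsilon}$-hard;*

*(c) $\min\{\Gamma^{1/2},n/\Gamma\}\,n^{-\varepsilon}$-hard under randomized reductions.*

**Remark 3.** Part (b) matches the exponent in Theorem 1 for $\gamma\ge3/4$, and part (c) does so for $\gamma\ge2/3$. Taking $\gamma$ small in part (a) shows that, for any $\delta>0$, no polynomial-time algorithm guarantees the factor $\Gamma^{1-\delta}$ for all budgets unless $\mathrm P=\mathrm{NP}$.

**Proof.** Given $\psi$, let $n=N^C$. We choose the constant $C$ so that $N\le n^{\varepsilon/4}$ and $N\le q$ for each $q$ below.

*Part (a).* Let $q$ be the largest power of two not exceeding $n^\gamma$. Then $q^r\le n$ and $\Gamma/2\le q\le\Gamma$. Let $\Omega$ be $\Omega_\psi$ padded with zeros, and let $s=q$. Each $\mathbf 1_{S_f}$ has $\phi=s$. By (7), every point of $P$ has

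$$\phi\le2r^2N\Gamma^{1/r}\le4r^2N\,\Gamma^{1/r-1}s.$$

For large $N$ we have $4r^2N\le n^\varepsilon/2$, which proves (a).

*A common construction for (b) and (c).* For large budgets, we lengthen the encoded assignments with an inner code. Let $q$ be the largest power of two not exceeding the minimum in the statement. Build $\Omega_\psi$ over $\mathbb F_Q$ with

$$Q=q^2,\quad r=2\quad\text{in (b)},\qquad\qquad Q=q,\quad r=\lceil6/\varepsilon\rceil\quad\text{in (c)}.$$

Write its coordinates as $(y,\sigma)\in\mathbb F_Q\times\mathbb F_Q^{r-1}$, and add the inequalities

$$\mu_y:=\sum_\sigma\beta_{y,\sigma}\le1\qquad\text{for all }y. \tag{11}$$

Every $\mathbf 1_{S_f}$ satisfies them. Given a map $H:\mathbb F_Q^{r-1}\times\mathbb F_q\to\mathbb F_q$, send $\beta$ to the vector

$$\xi_{y,\lambda,u}=\sum_{\sigma:\,H(\sigma,\lambda)=u}\beta_{y,\sigma},\qquad(y,\lambda,u)\in\mathbb F_Q\times\mathbb F_q^2.$$

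Put $k=Qq$. Then $k\le\Gamma$, the vector $\xi$ has dimension $kq$, and $\|\xi\|_1\le k$. Each $\mathbf 1_{S_f}$ is sent to a 0–1 vector with $k$ ones.

Let $w=\lfloor\Gamma/k\rfloor$ and $s=wk$, so that $\Gamma/2<s\le\Gamma$ and $wkq\le n$. Let $\Omega$ consist of the $w$-fold repetitions of these vectors $\xi$. By Section 2.2, this gives a tractable family of instances (5), with the table of $H$ included in the description. If $\psi$ is satisfiable, then $\Delta^*=0$.

For unsatisfiable $\psi$, we will choose $H$ so that

$$\xi(T)\le\Lambda k/q\quad\text{whenever }|T|=k,\qquad\text{with }\Lambda=O(n^{3\varepsilon/4}). \tag{12}$$

The $wk$ largest entries of any $\alpha\in\Omega$ then sum to at most $\Lambda s/q$. Since $\Gamma<2wk$, we get $\phi(\alpha)\le2\Lambda s/q$. This proves both parts for large $N$. In what follows, $\beta\in P$ satisfies (11).

*Part (b).* Identify $\sigma\in\mathbb F_Q$ with $(\sigma_1,\sigma_2)\in\mathbb F_q^2$, and let $H(\sigma,\lambda)=\sigma_1+\lambda\sigma_2$. Distinct symbols agree for at most one $\lambda$. Hence, for each $y$,

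$$\sum_{\lambda,u}\xi_{y,\lambda,u}=q\mu_y,\qquad\sum_{\lambda,u}\xi_{y,\lambda,u}^2\le\mu_y^2+q\sum_\sigma\beta_{y,\sigma}^2.$$

It follows that $\sum_{y,\lambda,u}(\xi_{y,\lambda,u}-\mu_y/q)^2\le q\|\beta\|_2^2$. For $|T|=k=q^3$, the Cauchy–Schwarz inequality, (7) and $Q^2\le n$ give

$$\xi(T)\le\frac{|T|}{q}+\sqrt{q|T|}\,\|\beta\|_2\le q^2\big(1+4N(1+\ln n)\big).$$

This is (12).

*Part (c).* Choose all values of $H$ independently and uniformly. For $U\subseteq\mathbb F_q^2$, let

$$X(\sigma,U)=|\{\lambda:(\lambda,H(\sigma,\lambda))\in U\}|,\qquad\tau(U)=6|U|/q+r\log_2q.$$

Call $\sigma$ *heavy* for $U$ if $X(\sigma,U)\ge\tau(U)$. The variable $X(\sigma,U)$ is a sum of independent indicators with total mean $|U|/q$. The Chernoff bound $\Pr[X\ge\tau]\le2^{-\tau}$, valid for $\tau\ge6\,\mathbb EX$, shows that $\sigma$ is heavy with probability at most $q^{-r}$.

These events are independent over the $q^{r-1}$ symbols. The probability that some $U$ has at least $2q^2$ heavy symbols is therefore at most

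$$2^{q^2}\big(q^{r-1}q^{-r}\big)^{2q^2}\le2^{-q^2}.$$

Suppose this does not occur. Let $|T|=k=q^2$, and let $T_y\subseteq\mathbb F_q^2$ be the slice of $T$ at $y$. Then $\xi(T)=\sum_{y,\sigma}\beta_{y,\sigma}X(\sigma,T_y)$.

By (11), the pairs with $\sigma$ not heavy for $T_y$ contribute at most $\sum_y\tau(T_y)=q(6+r\log_2q)$. There are at most $2q^3$ other pairs, and each has $X\le q$. By (7), they contribute at most $q\cdot2r^2N(2q^3)^{1/r}$. Since $q^{3/r}\le n^{\varepsilon/2}$, we obtain (12). ∎

### 4.2. Numerical example

**Example 2.** Take $r=2$, $N=2$ and $q=256$ in part (a), so that $n=65{,}536$ and $\Gamma=s=256$. The sets $S_f$ are lines in $\mathbb F_{256}^2$, and $D(256)\approx133.5$. The optimal gap is $0$ if $\psi$ is satisfiable and about $122.5$ otherwise. A linear objective $\mathbf 1_T$ with $|T|=256$ prefers a line to all of $P$ only if $T$ already contains at least 134 of its points. Lemma 1 finds every line with more than 64 points in $T$, so it finds this one.

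## 5. Conclusion

Under tractable side constraints, the exact recovery of interval widths does not extend to ellipsoidal or cardinality constrained uncertainty unless $\mathrm P=\mathrm{NP}$. For ellipsoids, $\ell_r$ balls with integer $r\ge2$, and large budgets, $n+1$ convex problems per constraint already attain the best possible exponent.

Two questions remain open. First, our exponents do not match for noninteger $r$ or for budgets $n^\gamma$ with $\gamma<2/3$. At $\Gamma=\lceil\sqrt n\rceil$, the optimal exponent lies between $1/4$ and $1/2$. Second, our hard polytopes are specified by an algorithm, and we do not show that the same factors are hard for an explicit list of inequalities.

## Appendix A. Proofs of supplementary lemmas

**Proof of Lemma 1.** Let $\ell=\lfloor|T|^{1/r}\rfloor$. If $T$ is empty or $\ell\ge q$, no $f$ qualifies, because $|S_f|=q$.

Otherwise, since $(\ell+1)^r>|T|$, Gaussian elimination finds a nonzero polynomial $W(Y,X_0,\dots,X_{r-2})$ that vanishes on $T$ and has degree at most $\ell$ in each variable. For a qualifying $f$, the univariate polynomial $W(Y,f_0(Y),\dots,f_{r-2}(Y))$ has degree at most $rN\ell$ and more than $rN\ell$ roots. It is therefore zero.

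Divide $W$ by the largest power of $E(Y)$ that divides it. The identity $W(Y,f_0,\dots,f_{r-2})=0$ persists, and $W$ is now nonzero modulo $E$. Over the field $K=\mathbb F_q[Y]/(E)$, form

$$W^*(X)=W(Y,X,X^q,\dots,X^{q^{r-2}})\in K[X].$$

Because $\ell<q$, distinct monomials in $X_0,\dots,X_{r-2}$ become distinct powers of $X$. So $W^*$ is nonzero and has degree less than $q^{r-1}$.

Every qualifying $f$, viewed in $K$, is a root of $W^*$. In characteristic two, all roots can be found deterministically in time polynomial in the degree and in $\log|K|=N\log q$ (Berlekamp, 1970). We then test each root directly. ∎

**Proof of Lemma 2.** Let $R_t=\phi_{h^t}/\phi_{h^{t-1}}\in[1,h]$ for $1\le t\le M$. Condition (8) says that $R_t\ge G$ and $R_{t+1}\le h/G$. Suppose that no $t\in\{2,\dots,M-2\}$ has both properties.

Let $t_0$ be the first $t$ in this range with $R_t\ge G$, or $t_0=M-1$ if there is none. Then $R_t<G$ for $2\le t<t_0$, so

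$$\phi_{h^{t_0}}\le h^2G^M. \tag{13}$$

Since $h/G\ge G$, induction gives $R_t>h/G$ for $t_0<t\le M-1$. Using $h^{M-1}>n/h^2$, we obtain

$$\frac{\phi_{h^{t_0}}}{h^{t_0}}\le G^M\frac{\phi_{h^{M-1}}}{h^{M-1}}\le h^2G^M\theta. \tag{14}$$

Let $j=\lceil1/\theta\rceil$, so that $j\le n$ and $j\theta\le2$. Any $v\ge0$ with $\bar\phi(v)\le1$ has entries at most one and sum at most $j$. It is therefore a convex combination of 0–1 vectors with at most $j$ ones, which shows that $\kappa\le\phi_j$.

If $j\le h^{t_0}$, then (13) gives $\phi_j\le h^2G^M$. Otherwise, since $\phi_k/k$ is nonincreasing, (14) gives $\phi_j\le j\theta h^2G^M\le2h^2G^M$. Both cases contradict the hypothesis on $\kappa$. ∎
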